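\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vnull}{\mathbf{0}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\e}{\boldsymbol{\varepsilon}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Maximization Step\\ for the Spiked Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
We give a short proof that the parameter update of Delacour, Wahls, Spraggins, Migas, and Van de Plas solves the maximization step of expectation-maximization (EM) for the spiked mixture model (SMM).
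The original derivation classifies the critical points of the objective and then compares them over subsets of components.
We instead raise the leading eigenvalues to a common threshold before applying Rayleigh's inequality.
The resulting bound separates into scalar terms, each optimized by $\ln z\le z-1$, and the update attains it.
This one calculation shows that a maximizer exists and identifies all maximizers, without derivatives or results from constrained optimization.
We also recover the convergence guarantee for the algorithm, and remove the spectral gap assumption from a related least-squares recovery formula.
\end{abstract}

\section{Introduction}
\noindent
In imaging mass spectrometry, hyperspectral imaging, and multi-antenna communication, a measurement often consists of one of a few underlying signals, multiplied by an unknown gain and corrupted by noise.
Delacour \emph{et al.}~\cite{delacour} proposed the spiked mixture model (SMM) for such data and fitted it by expectation-maximization (EM)~\cite{dempster}.
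Their main mathematical result is an exact solution of the non-convex maximization step, or $M$-step.

The SMM is closely related to probabilistic principal component analysis and its mixtures, studied by Tipping and Bishop~\cite{ppca,mppca}.
Bouveyron \emph{et al.}~\cite{hddc} gave closed-form updates for such mixtures with a noise variance shared by all components.
Sharing the variance causes a difficulty, however: a weak component can fall below the common noise level, so that the usual formula assigns its signal a negative squared norm.
That signal must be set to zero, which changes the noise estimate for every other component.
In~\cite{delacour}, this is resolved by optimizing over the set of non-zero signals.

We show that optimality can be proved without this optimization over sets.
A scalar equation determines the noise level, and two elementary inequalities then compare the update with every feasible parameter at once.
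The update is due to~\cite{delacour}, and thresholds of the same kind are known in order-restricted inference~\cite{thompson,rwd} and factor analysis~\cite{kao}.
Our contribution is the proof.

Section~\ref{sec:mstep} states the result and contains its entire proof.
Section~\ref{sec:comparison} compares the argument with earlier ones.
Section~\ref{sec:applications} applies it to two further results of~\cite{delacour}, on the convergence of EM and on extracting signals from a fitted Gaussian mixture model (GMM).

\section{Maximization step for the spiked mixture model}
\label{sec:mstep}
\noindent
In the SMM, a label $k\in[K]=\{1,\ldots,K\}$ is drawn with probability $\pi_k$, and one observes
\begin{equation*}
 \y=\alpha\x_k+\e,\qquad \alpha\sim\mathcal N(0,1),\quad \e\sim\mathcal N(\vnull,\sigma^2\I),
\end{equation*}
with $k$, $\alpha$, and $\e$ independent.
A feasible parameter $\vtheta$ consists of signals (or spikes) $\x_1,\ldots,\x_K\in\mathbb R^d$, a probability vector $(\pi_k)$, and a variance $\sigma^2>0$.

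Let $\Y$ have the observations $\y_1,\ldots,\y_N$ as its columns.
Given the current estimate $\vtheta^{[t]}$, the expectation step computes the responsibilities $\rho_k^{[i]}=p_{\vtheta^{[t]}}(k\mid\y_i)$.
We write
\begin{align*}
 \gamma_k&=\sum_{i=1}^N\rho_k^{[i]}, &
 \A_k&=\sum_{i=1}^N\rho_k^{[i]}\y_i\y_i^\top,\\
 m&=(d-1)N, &
 T&=\|\Y\|_\mathrm{F}^2,
\end{align*}
so that $\sum_k\gamma_k=N$ and $\sum_k\tr\A_k=T$.
Let $\lambda_k$ be the largest eigenvalue of $\A_k$, and $\vb_k$ a corresponding unit eigenvector.
As the formulas of~\cite{delacour} require, we take $d\ge2$ and all $\gamma_k>0$.
The latter holds at every iteration if the initial weights are positive.

Put $w_k=\|\x_k\|^2+\sigma^2$.
The covariance $\x_k\x_k^\top+\sigma^2\I$ of component $k$ has determinant $w_k\sigma^{2(d-1)}$ and inverse $\sigma^{-2}(\I-\x_k\x_k^\top/w_k)$.
The objective of the $M$-step is therefore
\begin{align}
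 \mathcal Q(\vtheta;\vtheta^{[t]})
 &=\sum_{i,k}\rho_k^{[i]}\ln p_{\vtheta}(\y_i,k)\nonumber\\
 &=\sum_k\gamma_k\ln\pi_k-\frac12F(\vtheta)-\frac{dN}{2}\ln(2\pi),
 \label{eq:Q}
\end{align}
where
\begin{equation}
\begin{split}
 F(\vtheta)={}&m\ln\sigma^2+\sum_k\gamma_k\ln w_k\\
 &+\frac1{\sigma^2}\Bigl(T-\sum_k\frac{\x_k^\top\A_k\x_k}{w_k}\Bigr).
\end{split}
\label{eq:F}
\end{equation}

The solution in~\cite{delacour} is expressed through two functions of a set $S\subseteq[K]$:
\begin{align*}
 \sigma^2(S)&=\frac{T-\sum_{k\in S}\lambda_k}{dN-\sum_{k\in S}\gamma_k},\\
 g(S)&=\Bigl(dN-\sum_{k\in S}\gamma_k\Bigr)\ln\sigma^2(S)
       +\sum_{k\in S}\gamma_k\ln\frac{\lambda_k}{\gamma_k}.
\end{align*}
The set $S$ is \emph{valid} if it is contained in $\{k:\lambda_k/\gamma_k\ge\sigma^2(S)\}$, and \emph{saturated} if it equals that set.
For valid $S$, let $\vtheta(S)$ be the parameter with $\pi_k=\gamma_k/N$, $\sigma^2=\sigma^2(S)$, and
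\begin{equation*}
 \x_k=\begin{cases}
 \sqrt{\lambda_k/\gamma_k-\sigma^2(S)}\;\vb_k,&k\in S,\\
 \vnull,&k\notin S.
 \end{cases}
\end{equation*}
The main result of~\cite{delacour} is developed in its Section~II and Appendices~A and~B, without a theorem number.
We collect it as follows, adding a description of all maximizers.

\begin{theorem}
\label{thm:main}
Suppose that $T>\sum_k\lambda_k$.
\begin{enumerate}
 \item There is exactly one saturated set $S^\star$, and $\vtheta(S^\star)$ maximizes $\mathcal Q$ over all feasible parameters. It is the only maximizer, up to the choice of the $\vb_k$.
 \item The set $S^\star$ minimizes $g$ over the valid sets, and every such minimizer $S$ gives a maximizer $\vtheta(S)$ of $\mathcal Q$.
 \item Algorithm~\ref{alg:greedy} finds $S^\star$ in $\mathcal O(K^2)$ operations.
\end{enumerate}
\end{theorem}

\noindent
The hypothesis excludes only the case in which $\mathcal Q$ has no maximum, as we check after the proof.
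Paragraphs a)--c) solve the $M$-step, and paragraph d) translates the solution into the language of sets.

\paragraph{Choice of the threshold}
The function
\begin{equation*}
 h(s)=ms+\sum_k\max(\lambda_k,\gamma_ks),\qquad s\ge0,
\end{equation*}
increases strictly and continuously from $\sum_k\lambda_k$ to infinity.
Let $b>0$ be the unique solution of $h(b)=T$, and put $a_k=\max(\lambda_k/\gamma_k,\,b)$. Then
\begin{equation}
 T=mb+\sum_k\gamma_ka_k.
 \label{eq:balance}
\end{equation}

\paragraph{Optimal spikes and noise variance}
Since $\lambda_k\le\gamma_ka_k$, every feasible $\vtheta$ satisfies
\begin{equation}
 \x_k^\top\A_k\x_k\le\gamma_ka_k\|\x_k\|^2=\gamma_ka_k(w_k-\sigma^2).
 \label{eq:rayleigh}
\end{equation}
Substitute \eqref{eq:balance} and \eqref{eq:rayleigh} into \eqref{eq:F}.
The terms $\gamma_ka_k/\sigma^2$ cancel, leaving
\begin{align}
 F(\vtheta)
 &\ge m\Bigl(\ln\sigma^2+\frac b{\sigma^2}\Bigr)
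      +\sum_k\gamma_k\Bigl(\ln w_k+\frac{a_k}{w_k}\Bigr)\nonumber\\
 &\ge m(\ln b+1)+\sum_k\gamma_k(\ln a_k+1).
 \label{eq:bound}
\end{align}
The second line is $\ln z\le z-1$ at $z=b/\sigma^2$ and $z=a_k/w_k$.
It is an equality exactly when $\sigma^2=b$ and $\|\x_k\|^2=a_k-b$ for all $k$.
Assume these conditions.
If $a_k=b$, then $\x_k=\vnull$ and \eqref{eq:rayleigh} is an equality.
If $a_k>b$, then $\gamma_ka_k=\lambda_k$, and \eqref{eq:rayleigh} is an equality exactly when $\x_k$ is a leading eigenvector.
Thus the bound is attained, and the minimizers of $F$ are precisely
\begin{equation}
 \sigma^2=b,\qquad \x_k=\sqrt{a_k-b}\;\vb_k,
 \label{eq:solution}
\end{equation}
for any choice of the $\vb_k$.

\paragraph{Optimal weights}
A zero weight gives $\mathcal Q=-\infty$.
For positive weights, $\ln z\le z-1$ gives
\begin{equation*}
 \sum_k\gamma_k\ln\frac{N\pi_k}{\gamma_k}\le\sum_k(N\pi_k-\gamma_k)=0,
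\end{equation*}
with equality exactly when $\pi_k=\gamma_k/N$ for all $k$.
By \eqref{eq:Q}, these weights and \eqref{eq:solution} describe all maximizers of $\mathcal Q$.

\paragraph{Description by sets}
By definition, $\sigma^2(S)$ is the unique solution $s$, necessarily positive, of
\begin{equation}
 ms+\sum_{k\in S}\lambda_k+\sum_{k\notin S}\gamma_ks=T.
 \label{eq:linear}
\end{equation}
The left-hand side equals $h(s)$ when $S=\{k:\lambda_k/\gamma_k\ge s\}$.
Hence $S^\star:=\{k:\lambda_k/\gamma_k\ge b\}$ has $\sigma^2(S^\star)=b$ and is saturated.
Conversely, a saturated $S$ has $h(\sigma^2(S))=T$, so $\sigma^2(S)=b$ and $S=S^\star$.
The maximizer found above is $\vtheta(S^\star)$, which proves 1).

At $\vtheta(S)$, for any valid $S$, the bracket in \eqref{eq:F} equals
\begin{equation*}
 T-\sum_{k\in S}\bigl(\lambda_k-\gamma_k\sigma^2(S)\bigr)=dN\sigma^2(S).
\end{equation*}
Therefore $F(\vtheta(S))=g(S)+dN$, and 2) follows from 1).

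When Algorithm~\ref{alg:greedy} adds $j$ to $S$, the term $\gamma_js$ in \eqref{eq:linear} is replaced by $\lambda_j$, which is at least as large at $s=\sigma^2(S)$.
The solution of \eqref{eq:linear} thus cannot increase, and $S$ stays valid.
After at most $K$ additions, each costing $\mathcal O(K)$, the algorithm stops at a saturated set.
This proves 3).\hfill$\qedsymbol$

\begin{algorithm}[t]
\caption{Greedy selection of spikes, from \cite{delacour}}
\label{alg:greedy}
\begin{algorithmic}
\STATE \textsc{Input:} $d$, $T$, and $\gamma_k,\lambda_k$ for $k\in[K]$
\STATE $S\leftarrow\emptyset$
\WHILE{some $j\notin S$ has $\lambda_j/\gamma_j\ge\sigma^2(S)$}
\STATE add any one such $j$ to $S$
\ENDWHILE
\STATE \textsc{Output:} $S$
\end{algorithmic}
\end{algorithm}

\medskip
\noindent
To see that the hypothesis is necessary, note that $T\ge\sum_k\lambda_k$ always holds, because the $\A_k$ are positive semidefinite.
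In the case of equality, the choice $\x_k=\sqrt{\lambda_k/\gamma_k}\,\vb_k$ gives
\begin{equation*}
 F(\vtheta)\le m\ln\sigma^2+\sum_k\gamma_k\ln\Bigl(\frac{\lambda_k}{\gamma_k}+\sigma^2\Bigr)+N.
\end{equation*}
This tends to $-\infty$ as $\sigma^2\to0$, so $\mathcal Q$ is unbounded above.

\section{Comparison with earlier derivations}
\label{sec:comparison}

\subsection{Critical points}
\noindent
The derivation in~\cite{delacour} differentiates a Lagrangian, solves the critical point equations, and evaluates $\mathcal Q$ at each solution.
A monotonicity argument selects the leading eigenvalues.
Three lemmas then show that deleting an element of a valid set cannot decrease $g$, that some optimal set is saturated, and that the saturated set is unique.
Here \eqref{eq:bound} replaces the critical point analysis and the first two lemmas, and the third reduces to the monotonicity of $h$.
Only the invariant of the greedy loop is retained from that proof.
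A comparison of critical points also presupposes that the maximum is attained, which paragraphs b) and c) prove.

For the model with a shared noise variance, the update in \cite[Sec.~4.2]{hddc} corresponds in our setting to $S=[K]$.
This set need not be valid.
For example, take $d=K=2$, $\gamma_1=\gamma_2=2$, $\A_1=\operatorname{diag}(2,2)$, and $\A_2=\operatorname{diag}(16,8)$.
Then $\sigma^2([K])=5/2$ exceeds $\lambda_1/\gamma_1=1$, and the optimum has $b=2$ and $\x_1=\vnull$.

\subsection{Order-restricted estimation}
\noindent
Another proof can be assembled from classical results.
Rayleigh's inequality with its sharp constant $\lambda_k$ reduces the minimization of $F$ to
\begin{equation}
 \min_{\substack{w_0,\ldots,w_K\\ 0<w_0\le w_k}}\
 \sum_{k=0}^K\Bigl(\gamma_k\ln w_k+\frac{\lambda_k}{w_k}\Bigr),
 \label{eq:tree}
\end{equation}
where $w_0=\sigma^2$, $\gamma_0=m$, and $\lambda_0=T-\sum_{k\ge1}\lambda_k$.
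This is variance estimation under a tree order, which Thompson~\cite{thompson} treated by nonlinear programming and a pooling algorithm.
Our $b$ and $a_k$ are the corresponding isotonic regression; see~\cite{rwd}, or \cite[Sec.~1.2]{bandy} for the explicit formula.
Kao and Van Roy \cite[Thm.~1]{kao} likewise determine an eigenvalue threshold by matching the trace, in a penalized model with a single covariance.

That route still requires the solution of the constrained problem \eqref{eq:tree}.
Using the larger constant $\gamma_ka_k$ in \eqref{eq:rayleigh} removes this stage.
The scalar terms in \eqref{eq:bound} are minimized separately, and nothing is lost because the constant is enlarged only where the optimal spike is zero.
In terms of the standard technique of weak duality, $\gamma_ka_k-\lambda_k$ is a multiplier for the constraint $1/w_k\le1/w_0$, which we have absorbed into Rayleigh's inequality.

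\section{Applications}
\label{sec:applications}
\noindent
The following results are not needed for Theorem~\ref{thm:main}.
Their proofs are given in the appendices.

\subsection{Convergence of the EM algorithm}
\noindent
The supplement of~\cite{delacour} bounds the noise estimate from below when $N\ge d\ge K+1$, and deduces convergence from general EM theory.
It is enough to assume $\operatorname{rank}\Y>K$.
Since data from the SMM have a density, this holds almost surely whenever $\min(N,d)>K$.

\begin{lemma}
\label{lem:floor}
Let $\operatorname{rank}\Y>K$, and let $\mu>0$ be the $(K+1)$-th largest eigenvalue of $\Y\Y^\top$.
For any responsibilities, $T-\sum_k\lambda_k\ge\mu$ and $b\ge\mu/(dN)$.
\end{lemma}

\noindent
Theorem~\ref{thm:main} then applies at every iteration.
Write
\begin{equation*}
 \ell(\vtheta)=\sum_i\ln\sum_k\pi_k\,p_{\vtheta}(\y_i\mid k)
\end{equation*}
for the log-likelihood.
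The next lemma follows the standard argument for EM~\cite{dempster,wu}, allowing for weights that tend to zero.

\begin{lemma}
\label{lem:convergence}
Let $\operatorname{rank}\Y>K$, and start EM with positive weights.
The iterates stay in a compact set of feasible parameters, and $\ell(\vtheta^{[t]})$ is non-decreasing and convergent.
Every limit point is stationary, in the sense that the derivatives of $\ell$ in the $\x_k$ and $\sigma^2$ vanish and $\partial\ell/\partial\pi_k=N$ whenever $\pi_k>0$.
If the iterates converge, their limit also satisfies $\partial\ell/\partial\pi_k\le N$ for all $k$.
\end{lemma}

\subsection{Spike recovery from a fitted GMM}
\noindent
In \cite[Sec.~III]{delacour}, spikes are extracted from the covariance estimates of a GMM by least squares, under a spectral gap condition.
Formula \eqref{eq:solution} solves this problem without that condition.

\begin{lemma}
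\label{lem:gmm}
Let $\A_1,\ldots,\A_K$ be any symmetric positive semidefinite $d\times d$ matrices, $d\ge2$, with leading eigenpairs $(\lambda_k,\vb_k)$.
Set $\gamma_k=1$, $m=(d-1)K$, and $T=\sum_k\tr\A_k$.
Define $b\ge0$ by $h(b)=T$, and put $a_k=\max(\lambda_k,b)$.
Then \eqref{eq:solution} minimizes
\begin{equation*}
 G=\sum_k\|\A_k-\x_k\x_k^\top-\sigma^2\I\|_\mathrm{F}^2
\end{equation*}
over all $\x_k\in\mathbb R^d$ and $\sigma^2\ge0$.
\end{lemma}

\noindent
The gap condition of~\cite{delacour} says that every $\lambda_k$ is at least $(T-\sum_j\lambda_j)/m$.
In that case $b$ equals this number and $a_k=\lambda_k$, which is the formula given there.

\section{Conclusion}
\noindent
The $M$-step for the SMM follows from the trace identity \eqref{eq:balance}, Rayleigh's inequality with a thresholded constant, and $\ln z\le z-1$.
Zero and non-zero spikes are covered by the same bound, and its equality case gives all maximizers.
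The saturated set of~\cite{delacour} is the set of components whose ratio $\lambda_k/\gamma_k$ reaches the threshold.

\appendices
\section{Proofs of the convergence results}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
The span of $K+1$ orthonormal leading eigenvectors of $\Y\Y^\top$ contains a unit vector $\vu$ orthogonal to $\vb_1,\ldots,\vb_K$.
As $\A_k$ is positive semidefinite, $\tr\A_k\ge\lambda_k+\vu^\top\A_k\vu$.
Summing over $k$ gives
\begin{equation*}
 T-\sum_k\lambda_k\ge\vu^\top\Y\Y^\top\vu\ge\mu.
\end{equation*}
The bound on $b$ follows from $T=h(b)\le dNb+\sum_k\lambda_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convergence}]
After the first step, $\mu/(dN)\le\sigma^2\le T/m$ and $\|\x_k\|^2\le\lambda_k/\gamma_k\le\max_i\|\y_i\|^2$.
These bounds define a compact feasible set.
On it, $p_{\vtheta}(\y_i)>0$, so $\ell$, its derivatives, and the responsibilities are continuous.

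Let $F_t$ be the function \eqref{eq:F} formed from the responsibilities at $\vtheta^{[t]}$.
Jensen's inequality and Theorem~\ref{thm:main} give
\begin{align*}
 &\ell(\vtheta^{[t+1]})-\ell(\vtheta^{[t]})\\
 &\quad=\sum_i\ln\sum_k\rho_k^{[i]}
   \frac{p_{\vtheta^{[t+1]}}(\y_i,k)}{p_{\vtheta^{[t]}}(\y_i,k)}\\
 &\quad\ge\mathcal Q(\vtheta^{[t+1]};\vtheta^{[t]})-\mathcal Q(\vtheta^{[t]};\vtheta^{[t]})\\
 &\quad=N\sum_k\pi_k^{[t+1]}\ln\frac{\pi_k^{[t+1]}}{\pi_k^{[t]}}
   +\frac{F_t(\vtheta^{[t]})-\min F_t}{2}.
\end{align*}
Both terms in the last line are non-negative.
Hence the bounded sequence $\ell(\vtheta^{[t]})$ is non-decreasing and converges, and both terms tend to zero.

Let $\bar{\vtheta}$ be a limit point, and let $\bar F$ be formed from its responsibilities.
Passing to the limit in the second term along a subsequence shows that $\bar F(\bar{\vtheta})\le\bar F(\vtheta)$ for every feasible $\vtheta$.
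In the variables $\x_k$ and $\sigma^2$, the chain rule now gives $\nabla\ell(\bar{\vtheta})=-\frac12\nabla\bar F(\bar{\vtheta})=\vnull$.

For the first term we use Pinsker's inequality~\cite{cover}: $\sum_kp_k\ln(p_k/q_k)\ge\frac12\|p-q\|_1^2$ for probability vectors $p$ and $q$.
It shows that $\pi_k^{[t+1]}-\pi_k^{[t]}\to0$.
Since
\begin{equation*}
 \pi_k^{[t+1]}=\frac{\gamma_k}{N}
 =\frac{\pi_k^{[t]}}{N}\,\frac{\partial\ell}{\partial\pi_k}(\vtheta^{[t]}),
\end{equation*}
we obtain $\partial\ell/\partial\pi_k=N$ at $\bar{\vtheta}$ whenever $\bar\pi_k>0$.
Finally, if $\vtheta^{[t]}\to\bar{\vtheta}$ and $\partial\ell/\partial\pi_k>N$ at $\bar{\vtheta}$, the same identity would make the positive numbers $\pi_k^{[t]}$ eventually grow geometrically, contradicting $\pi_k^{[t]}\le1$.
\end{proof}

\section{Proof of the least-squares formula}

\begin{proof}[Proof of Lemma~\ref{lem:gmm}]
Expand the squares, and then apply \eqref{eq:balance} and \eqref{eq:rayleigh}:
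\begin{align*}
 G&=\sum_k\|\A_k\|_\mathrm{F}^2+m\sigma^4+\sum_kw_k^2\\
  &\qquad-2\sigma^2T-2\sum_k\x_k^\top\A_k\x_k\\
  &\ge C+m(\sigma^2-b)^2+\sum_k(w_k-a_k)^2\ \ge\ C,
\end{align*}
where $C=\sum_k\|\A_k\|_\mathrm{F}^2-mb^2-\sum_ka_k^2$.
Both inequalities are equalities at \eqref{eq:solution}.
\end{proof}

\end{document}
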